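\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Optimality Conditions for Nearly Convex Optimization Problems\\ via a Single Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thieu and Yen showed that a regular nearly convex optimization problem has the same optimal value as the convex problem obtained by closing its data, and they proved multiplier rules for both problems. We give a short proof of these theorems. One point is separated from a linear image of the product of the geometrical constraint set and the epigraphs. The resulting inequality extends to the closures by continuity, and the theorems follow by substitution. The only external result needed is the separation of a point from a convex set. The argument also removes the additional hypotheses in the Lagrange multiplier rule for the original problem.
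\end{abstract}

\noindent\textbf{Keywords} Nearly convex set $\cdot$ associated convex problem $\cdot$ proper separation $\cdot$ Lagrange multiplier rule

\section{Introduction}\label{sect1}

Sets lying between a convex set and its closure, now called \textit{nearly convex}, go back to the study of monotone operators by Minty~\cite{Minty}. Their calculus, and that of functions with nearly convex epigraphs, was developed by Bauschke et al.~\cite{BMW}, Moffat et al.~\cite{MMW}, Li and Mastroeni~\cite{LM}, and Nam et al.~\cite{NTY}. Duality theorems for nearly convex data were obtained by Bo\c{t} et al.~\cite{BGW,BKW}. Huy et al.~\cite{HNY} later simplified and extended the results of~\cite{BKW}.

Thieu and Yen~\cite{TY} compared a nearly convex problem with its \textit{associated convex problem}. They proved the equality of the two optimal values \cite[Theorem~3.1]{TY}, Kuhn--Tucker conditions for the associated problem \cite[Theorem~4.3]{TY}, and finally a Lagrange multiplier rule for the original problem \cite[Theorem~4.4]{TY}. Their proof passes through nine lemmas and a Fermat rule. It relies on formulas for the relative interiors of epigraphs, linear images and intersections, for the normal cones to intersections and sublevel sets, and for the subdifferentials of sums and maxima.

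Other routes to the multiplier rules are suggested by the literature. One can combine Lagrange duality \cite[Theorem~7.3]{HNY} with the sum rule of~\cite{NTY}, use the maximum rule of Tuyen et al.~\cite[Theorem~2.9]{THHH}, or reduce to convex data and apply \cite[Theorems~23.8 and~28.2]{R}. Each of these routes still needs a calculus of relative interiors and a subdifferential calculus.

This paper proves the three theorems of Thieu and Yen without either calculus. The idea is to \textit{avoid intersections}. An intersection of nearly convex sets need not be nearly convex, whereas products and linear images are nearly convex for trivial reasons. We therefore give each function its own copy of the variable. A single separating vector then contains the multipliers and the subgradients together, and it serves both problems.

The ingredients are classical. Copying the variable is the usual product space device (see \cite[Sect.~16]{R} and~\cite{Pierra}), and we exclude a zero multiplier of the objective by the usual Slater argument. The inequality obtained in Lemma~\ref{key} is a strong duality statement of Fenchel--Lagrange type, whose closest predecessors are in~\cite{BKW,HNY}. Our contribution is to derive it directly from the definition of near convexity and to read off the theorems of~\cite{TY} from it.

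Sect.~\ref{sect2} contains two elementary facts on nearly convex sets. The basic inequality and the equality of the optimal values are proved in Sect.~\ref{sect3}, and the optimality conditions in Sect.~\ref{sect4}. Sect.~\ref{sect5} closes the paper.

We write $\bar K$, $\inte K$, and $\aff K$ for the closure, interior, and affine hull of a set $K\subset\R^n$, and $\ri K$ for its interior relative to $\aff K$. The normal cone at $\bar x\in K$ is
$$N(\bar x;K)=\{u\in\R^n\mid \langle u,x-\bar x\rangle\le 0\ \text{ for all } x\in K\}.$$
For $h\colon\R^n\to[-\infty,\infty]$, put $\dom h=\{x\mid h(x)<\infty\}$ and $\epi h=\{(x,\alpha)\in\R^n\times\R\mid h(x)\le\alpha\}$. The function $h$ is \textit{proper} if it is finite somewhere and never equals $-\infty$. If $h(\bar x)$ is finite, then
$$\partial h(\bar x)=\{u\in\R^n\mid \langle u,x-\bar x\rangle\le h(x)-h(\bar x)\ \text{ for all } x\in\R^n\};$$
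otherwise $\partial h(\bar x)=\emptyset$.

\section{Nearly Convex Sets and Functions}\label{sect2}

\begin{definition}
A set $K$ is \textit{nearly convex} if $C\subset K\subset\bar C$ for some convex set $C$. A function is \textit{nearly convex} if its epigraph is.
\end{definition}

The \textit{lower semicontinuous hull} of $h$ is $\bar h(x)=\inf\{\alpha\mid (x,\alpha)\in\overline{\epi h}\}$. The set $\overline{\epi h}$ is closed and stable under increasing the last coordinate, so $\epi\bar h=\overline{\epi h}$. Hence $\bar h\le h$, $\dom\bar h\subset\overline{\dom h}$, and $\bar h$ is convex whenever $h$ is nearly convex.

We use the separation theorem in the following form.

\begin{proposition}\label{classical}
{\rm (See \cite[Theorems~11.1 and~11.3]{R})} Let $C\subset\R^p$ be a nonempty convex set and let $z\notin\ri C$. Then there is $w\in\R^p$ such that $\langle w,y-z\rangle\ge0$ for all $y\in C$, with strict inequality for some $y\in C$.
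\end{proposition}

The next two lemmas are known (see \cite{MMW,NTY}). We include their proofs.

\begin{lemma}\label{sep}
Proposition~\ref{classical} remains true for a nonempty nearly convex set $K$ in place of $C$.
\end{lemma}

\begin{proof}
Let $C\subset K\subset\bar C$ with $C$ convex. Affine sets are closed, so $\aff C=\aff K$, and thus $\ri C\subset\ri K$. If $z\notin\ri K$, then Proposition~\ref{classical} applies to $C$, and its inequality extends to $\bar C\supset K$.
\end{proof}

\begin{lemma}\label{image}
Finite products and linear images of nearly convex sets are nearly convex. In particular, so is the domain of a nearly convex function.
\end{lemma}

\begin{proof}
If $C_j\subset K_j\subset\overline{C_j}$, then $\prod C_j\subset\prod K_j\subset\overline{\prod C_j}$. If $C\subset K\subset\bar C$ and $A$ is linear, then $A(C)\subset A(K)\subset\overline{A(C)}$. The domain is a projection of the epigraph.
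\end{proof}

\section{Nearly Convex Optimization Problems}\label{sect3}

\subsection{The problem and its associated convex problem}

Let $m\ge0$ and $I=\{1,\dots,m\}$. From now on, $\Omega_0\subset\R^n$ is a nearly convex set and $f,g_1,\dots,g_m$ are proper nearly convex functions on $\R^n$. We also write $g_0=f$. Consider the problem
\begin{equation}\label{P}
\min\{f(x)\mid x\in D\},\qquad D=\{x\in\Omega_0\mid g_i(x)\le0\ \text{ for } i\in I\},
\end{equation}
and its \textit{associated convex problem}
\begin{equation}\label{Pbar}
\min\{\bar f(x)\mid x\in\bar D\}.
\end{equation}
Denote the two infima by $v$ and $\bar v$. Clearly $\bar v\le v$. Moreover,
\begin{equation}\label{incl}
\bar D\subset\{x\in\overline{\Omega_0}\mid \bar g_i(x)\le0\ \text{ for } i\in I\},
\end{equation}
because the set on the right is closed and contains $D$.

The regularity condition of \cite[Theorems~4.3 and~4.4]{TY} is the existence of a point $x^0$ such that
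\begin{equation}\label{slater}
x^0\in(\ri\Omega_0)\cap\bigcap_{i=0}^m\ri(\dom g_i)\qquad\text{and}\qquad g_i(x^0)<0\ \text{ for } i\in I.
\end{equation}
It implies $v\le f(x^0)<\infty$. When $m=0$, the set $D=\Omega_0$ is an arbitrary nearly convex set, and \eqref{slater} becomes the condition $(\ri D)\cap\ri(\dom f)\ne\emptyset$ of \cite[Theorem~3.1]{TY}.

\subsection{The basic inequality}

\begin{lemma}\label{key}
Suppose that \eqref{slater} holds and $v>-\infty$. Then there are vectors $u_0,\dots,u_m\in\R^n$ and numbers $\lambda_0=1$, $\lambda_1,\dots,\lambda_m\ge0$ such that
\begin{equation}\label{basic}
\sum_{i=0}^m\big(\lambda_i\alpha_i+\langle u_i,x-y_i\rangle\big)\ge v
\qquad\text{for all } x\in\overline{\Omega_0} \text{ and } (y_i,\alpha_i)\in\epi\bar g_i,\ \ 0\le i\le m.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{image}, the set
$$K=\big\{(x-y_i,\alpha_i)_{i=0}^m\ \big|\ x\in\Omega_0,\ (y_i,\alpha_i)\in\epi g_i\big\}\subset(\R^n\times\R)^{m+1}$$
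is nearly convex. The point $z_t=\big((0,t),(0,0),\dots,(0,0)\big)$ lies in $K$ exactly when $f(x)\le t$ for some $x\in D$. So $z_t\in K$ for $t>v$, and the whole line $\{z_t\mid t\in\R\}$ lies in $\aff K$. Since $z_t\notin K$ for $t<v$, we have $z_v\notin\ri K$. Lemma~\ref{sep} gives $w=(u_i,\lambda_i)_{i=0}^m$ such that
\begin{equation}\label{raw}
\sum_{i=0}^m\big(\lambda_i\alpha_i+\langle u_i,x-y_i\rangle\big)\ge\lambda_0v
\qquad\text{for all } x\in\Omega_0 \text{ and } (y_i,\alpha_i)\in\epi g_i,
\end{equation}
with strict inequality for some choice of the variables. Letting $\alpha_i\to\infty$ shows that each $\lambda_i\ge0$.

Suppose that $\lambda_0=0$. Taking $x=y_i=x^0$ and $\alpha_i=g_i(x^0)$ gives $\sum_{i\in I}\lambda_ig_i(x^0)\ge0$, so all $\lambda_i$ vanish. Thus the sum $\sum_{i=0}^m\langle u_i,x-y_i\rangle$ is nonnegative for all $x\in\Omega_0$ and $y_i\in\dom g_i$, and positive for some such $x,y_0,\dots,y_m$. Apply the map $p\mapsto x^0-\varepsilon(p-x^0)$ to each of these points. For small $\varepsilon>0$ they stay in their respective sets, because $x^0$ is in the relative interior of each set. But the sum is multiplied by $-\varepsilon$, a contradiction.

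We may therefore scale $w$ so that $\lambda_0=1$. By continuity, \eqref{raw} extends to $x\in\overline{\Omega_0}$ and $(y_i,\alpha_i)\in\overline{\epi g_i}=\epi\bar g_i$.
\end{proof}

\subsection{Two immediate consequences}

For $m=0$, the following statement is \cite[Theorem~3.1]{TY}.

\begin{theorem}\label{values}
{\rm\textbf{(Equality of the optimal values)}} If \eqref{slater} holds, then $v=\bar v$.
\end{theorem}

\begin{proof}
Since $\bar v\le v$, we may assume $v>-\infty$. Let $x\in\bar D$ and $(x,\alpha_0)\in\epi\bar f$. By \eqref{incl}, we can put $y_0=\dots=y_m=x$ and $\alpha_1=\dots=\alpha_m=0$ in \eqref{basic}. This gives $\alpha_0\ge v$. Hence $\bar v\ge v$.
\end{proof}

We will also need a known fact (cf.~\cite{BGW} and \cite[Proposition~2.6]{THHH}), which is a special case of the same inequality.

\begin{corollary}\label{subgrad}
If $h$ is proper and nearly convex and $a\in\ri(\dom h)$, then $\partial h(a)\ne\emptyset$ and $\bar h$ is proper.
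\end{corollary}

\begin{proof}
Lemma~\ref{key} with $m=0$, $f=h$, and $\Omega_0=\{a\}$ gives $h(y)\ge\bar h(y)\ge h(a)+\langle u_0,y-a\rangle$ for all $y\in\R^n$.
\end{proof}

\section{Optimality Conditions}\label{sect4}

\subsection{Lagrange multiplier rules}

\begin{theorem}\label{main}
{\rm\textbf{(Multiplier rules for both problems)}} Suppose that \eqref{slater} holds and that $\bar x\in\inte(\dom\bar g_i)$ for every $i\in I$.
\begin{itemize}
\item[{\rm(a)}] Let $\bar x\in\bar D$. Then $\bar x$ solves \eqref{Pbar} if and only if there are $\lambda_1,\dots,\lambda_m\ge0$ with
$$0\in\partial\bar f(\bar x)+\sum_{i\in I}\lambda_i\partial\bar g_i(\bar x)+N(\bar x;\overline{\Omega_0}),\qquad \lambda_i\bar g_i(\bar x)=0\ \text{ for } i\in I.$$
\item[{\rm(b)}] Let $\bar x\in D$. Then $\bar x$ solves \eqref{P} if and only if there are $\lambda_1,\dots,\lambda_m\ge0$ with
$$0\in\partial f(\bar x)+\sum_{i\in I}\lambda_i\partial g_i(\bar x)+N(\bar x;\Omega_0),\qquad \lambda_i g_i(\bar x)=0\ \text{ for } i\in I.$$
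\end{itemize}
\end{theorem}

\begin{proof}
Let $(h_i,\Omega,F)$ stand for $(\bar g_i,\overline{\Omega_0},\bar D)$ in case (a) and for $(g_i,\Omega_0,D)$ in case (b). In both cases $h_0,\dots,h_m$ are nearly convex and proper (Corollary~\ref{subgrad} with $a=x^0$), and $\inf_Fh_0=v$ (Theorem~\ref{values}). Every $x\in F$ satisfies $x\in\Omega$ and $h_i(x)\le0$ for $i\in I$, by \eqref{P} and \eqref{incl}.

\smallskip
\textit{Necessity.} Let $\bar x$ be a solution. Then $v=h_0(\bar x)$ is finite. Since $\Omega\subset\overline{\Omega_0}$ and $\epi h_i\subset\epi\bar g_i$, Lemma~\ref{key} gives
\begin{equation}\label{withh}
\sum_{i=0}^m\big(\lambda_ih_i(y_i)+\langle u_i,x-y_i\rangle\big)\ge h_0(\bar x)\qquad\text{for all } x\in\Omega \text{ and } y_i\in\dom h_i.
\end{equation}
At $x=y_0=\dots=y_m=\bar x$, this reads $\sum_{i\in I}\lambda_ih_i(\bar x)\ge0$. No term is positive, so $\lambda_ih_i(\bar x)=0$ for $i\in I$, and \eqref{withh} is an equality at this point. Now vary one of $x,y_0,\dots,y_m$, keeping the others at $\bar x$. We obtain $-\sum_{i=0}^mu_i\in N(\bar x;\Omega)$ and
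\begin{equation}\label{each}
\langle u_i,y-\bar x\rangle\le\lambda_i\big(h_i(y)-h_i(\bar x)\big)\qquad\text{for all } y\in\dom h_i,\ \ 0\le i\le m.
\end{equation}

It remains to check that $u_i\in\lambda_i\partial h_i(\bar x)$. For $\lambda_i>0$, this is \eqref{each}. If $\lambda_i=0$, then $i\in I$, and \eqref{each} says that $u_i\in N(\bar x;\dom h_i)$. This cone is $\{0\}$, because $\overline{\dom h_i}$ contains the neighborhood $\dom\bar g_i$ of $\bar x$. So $u_i=0$. Also $\bar x\in\ri(\dom h_i)$, since otherwise Lemma~\ref{sep} would give a nonzero element of that cone. Thus $\partial h_i(\bar x)\ne\emptyset$ by Corollary~\ref{subgrad}, and $u_i\in\{0\}=\lambda_i\partial h_i(\bar x)$.

\smallskip
\textit{Sufficiency.} Put $\lambda_0=1$ and choose $x_i^*\in\partial h_i(\bar x)$ with $-\sum_{i=0}^m\lambda_ix_i^*\in N(\bar x;\Omega)$. For $x\in F$ and $i\in I$ we have $\lambda_ih_i(x)\le0=\lambda_ih_i(\bar x)$. Therefore
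\[
h_0(x)-h_0(\bar x)\ \ge\ \sum_{i=0}^m\lambda_i\big(h_i(x)-h_i(\bar x)\big)\ \ge\ \Big\langle\sum_{i=0}^m\lambda_ix_i^*,\,x-\bar x\Big\rangle\ \ge\ 0.\qedhere
\]
\end{proof}

\subsection{Comparisons and examples}

\begin{remark}
In \cite[Theorems~4.3 and~4.4]{TY}, the functions $\bar g_1,\dots,\bar g_m$ are assumed continuous at $\bar x$. By the definition used there, this includes $\bar x\in\inte(\dom\bar g_i)$. So part (a) gives \cite[Theorem~4.3]{TY}, and part (b) gives \cite[Theorem~4.4]{TY}. The latter theorem also assumes $\bar f(\bar x)=f(\bar x)$, $\bar g_i(\bar x)=g_i(\bar x)$ for $i\in I$, and, for sufficiency, $\bar x\in\ri(\dom f)$. Part (b) needs none of these assumptions.

For $m=0$, the conditions in (b) and (a) become $0\in\partial f(\bar x)+N(\bar x;D)$ and $0\in\partial\bar f(\bar x)+N(\bar x;\bar D)$. These are the Fermat rules of \cite[Theorems~4.1 and~4.2(b)]{TY}.
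\end{remark}

\begin{remark}
We used only the obvious inclusion \eqref{incl}. The reverse inclusion, which is a step of the proof in \cite[Lemmas~4.2 and~4.3]{TY}, is here a by-product. Assume \eqref{slater}, take $y$ in the right-hand side of \eqref{incl}, and apply Lemma~\ref{key} with $f=\|\cdot-y\|$. Putting $x=y_i=y$ and $\alpha_i=0$ in \eqref{basic} yields $\inf_{x\in D}\|x-y\|\le0$. So \eqref{incl} is an equality. In particular, $\bar D$ is convex, and \eqref{Pbar} is indeed a convex problem.
\end{remark}

The first example shows a solution that is certified by Theorem~\ref{main}(b) but not by the sufficiency part of \cite[Theorem~4.4]{TY}.

\begin{example}
Let $Q=([0,\infty)\times\R)\setminus(\{0\}\times(-1,1))$ be the set of \cite[Example~2.1]{TY}. Put $f(x)=x_1+x_2$ on $Q$ and $f=\infty$ elsewhere. This function is nearly convex and not convex. Let $\Omega_0=\R^2$, $m=1$, and $g_1(x)=1-x_2$. Then \eqref{slater} holds with $x^0=(1,2)$. At $\bar x=(0,1)$ we have $g_1(\bar x)=0$, $(0,1)\in\partial f(\bar x)$, and $\partial g_1(\bar x)=\{(0,-1)\}$. So $\bar x$ is a solution with multiplier $\lambda_1=1$, although $\bar x\notin\ri(\dom f)$.
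\end{example}

The second example shows that the interiority assumption in Theorem~\ref{main} cannot be omitted.

\begin{example}
Let $n=m=1$, $\Omega_0=\R$, and $f(x)=x$. Let $g_1=-1$ on $[0,\infty)$ and $g_1=\infty$ elsewhere. Then \eqref{slater} holds with $x^0=1$, and $\bar x=0$ solves both problems. The condition $\lambda_1g_1(0)=0$ forces $\lambda_1=0$, so the multiplier rule would read $0\in\{1\}$.
\end{example}

\section{Concluding Remarks}\label{sect5}

The equality of the optimal values, the Fermat rules, and the multiplier rules of~\cite{TY} all follow from inequality \eqref{basic}. Its coefficients are chosen without reference to a solution. Consequently, the same multipliers work at every solution of either problem that satisfies the interiority assumption of Theorem~\ref{main}.

\end{document}
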